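# Iterated Data-Driven Random Projection in Regression for High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse random projection whose diagonal is proportional to the true regression coefficients loses no predictive information, but these coefficients are unknown. We ask whether the projection can learn its own diagonal: start with random signs, fit least squares on the reduced predictors, use the fitted coefficients as the next diagonal, and repeat on the same data.

With $a$ active variables among $p$ Gaussian predictors, the answer is governed by $\sqrt{ap}$. For independent predictors and bounded signal and noise, about $\log_2\log_2p$ repetitions give a consistent estimator whenever $n\gg\sqrt{ap}\,(\log\log p)^2$, although the procedure contains no penalty, threshold or screening step. For correlated predictors, a version with restarts that forms $q$ reduced predictors in total attains the error $\sigma^2q/n$ of the oracle projection up to a constant. It suffices that $q$ exceeds $\sqrt{ap}$ by logarithmic factors and a power of a sparse condition number. No method based on $q\ll\min\{n,\sqrt{ap}\}$ adaptively chosen reduced predictors can do the same. In a range of sample sizes, the plain iteration is consistent while no estimator based on at most $n$ data-independent reduced predictors is.

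**Keywords:** Adaptive Sketching · High-Dimensional Linear Regression · Implicit Sparsity · Minimax Bounds · Random Projection

## 1 Introduction

Regression problems with far more variables than observations are now routine, and compressing the variables before fitting a model is one of the cheapest ways to handle them. We work with the linear model

$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\beta\in\mathbb R^p$ with $p>n$, and the $x_i$ are iid $N(0,\Sigma)$ with $\Sigma$ positive definite. The errors are iid with mean zero and variance $\sigma^2$, independent of the predictors. A coefficient vector $b$ predicts a new response with mean squared error $\sigma^2+(b-\beta)'\Sigma(b-\beta)$. We call the second term the *excess error*.

Random projection replaces $x_i$ by $m\ll p$ reduced predictors $\Phi x_i$ (Maillard and Munos, 2009; Thanei et al., 2017). If $\Phi$ is drawn without looking at the data, most of $\beta$ typically lies outside its row span. Parzer et al. (2023) therefore modify the embedding of Clarkson and Woodruff (2013), which gives the variables random signs and adds them up within $m$ random groups. They show that replacing the signs by weights proportional to $\beta$ removes the bias and leaves an expected excess error of $\sigma^2m/(n-m-1)$. We refer to this as the *oracle projection*.

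In practice they take the weights from the minimum norm interpolator HOLP (Wang and Leng, 2016), and they add screening and averaging. Parzer et al. (2024) extend the method to generalized linear models. We are not aware of a result showing that weights estimated from the same data achieve the gain of the oracle.

In this paper, we ask whether a separate estimator of the weights is needed at all. The projection takes a coefficient vector as its input, and regression on the reduced predictors returns a new one, so the step can be iterated. Nothing in this iteration refers to sparsity. Nevertheless, we show that it finds sparse signals once $m$ exceeds $\sqrt{ap}$ sufficiently, because each step roughly squares the suitably scaled weight of a useful variable. With restarts, it reaches the accuracy of the oracle projection for correlated predictors. A lower bound shows that the order $\sqrt{ap}$ cannot be improved by any method that sees the predictors only through projections.

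The closest guarantees concern methods that search for sparsity explicitly. Kasiviswanathan and Rudelson (2018) study sparse regression from predictors compressed by a data-independent matrix. Murata and Suzuki (2018) allow $q$ attributes to be chosen separately for each observation. Their hard thresholding method reaches excess error $\epsilon$ from about $pa^2/q+pa\sigma^2/(q\epsilon)$ observations, up to logarithms and conditioning factors. Steinhardt and Duchi (2015) obtain a related trade-off under memory constraints. For direct measurements of a vector, Indyk et al. (2011) locate large coordinates with an adaptive decoder whose core takes $O(\log\log p)$ rounds. Our Lemma 6 borrows their device of a doubly exponential growth schedule with summable failure probabilities. Our lower bounds are regression counterparts of those of Arias-Castro et al. (2013) and Candès and Davenport (2013).

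The update itself also has relatives. Rescaling an iterate by one factor per group is classical in iterative aggregation (e.g., Chatelin and Miranker, 1982). Sparsity is known to emerge from multiplicative reweighting in FOCUSS (Gorodnitsky and Rao, 1997) and in reparametrized gradient descent (Vaškevičius et al., 2019). These two methods use all $p$ columns individually in each step, whereas ours sees only $m$ sums of columns.

Section 2 defines the procedures and states the results, and Section 3 discusses their scope. All proofs are collected in Appendix A.

## 2 Methods

We recall the data-driven projection in Section 2.1 and iterate it in Section 2.2. Restarts for correlated predictors follow in Section 2.3, and lower bounds in Section 2.4.

We write $[p]=\{1,\dots,p\}$ and $e_j$ for the unit vectors. The matrix $X\in\mathbb R^{n\times p}$ has rows $x_i'$ and columns $X_{.j}$, so that $y=X\beta+\varepsilon$. Besides the Euclidean norm, we use $\|v\|_\Sigma^2=v'\Sigma v$ on $\mathbb R^p$, and $\langle f,g\rangle_n=f'g/n$ with norm $\|\cdot\|_n$ on $\mathbb R^n$. The vector $v_{\mathcal A}$ agrees with $v$ on $\mathcal A\subset[p]$ and is zero elsewhere, and $\bar{\mathcal A}$ is the complement of $\mathcal A$.

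The signal-to-noise ratio is $\rho_{\rm snr}=\|\beta\|_\Sigma^2/\sigma^2$, and $\lambda_p$ is the smallest eigenvalue of $\Sigma$. For $a\in[p]$, we set

$$\Delta_a=\min_{\|\beta^*\|_0\le a}\|\beta-\beta^*\|_\Sigma^2,\qquad \kappa=\max_{|\mathcal A|=a}\frac{\lambda_{\max}(\Sigma_{\mathcal A\mathcal A})}{\lambda_p},\qquad L=\lceil\log_2\log_2p\rceil,$$

where $\|\cdot\|_0$ counts non-zero entries. Thus $\Delta_a=0$ if at most $a$ variables are active. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $C$ may change from line to line.

### 2.1 Data-Driven Random Projection

All our procedures are built from the following step of Parzer et al. (2023).

**Definition 1.** Let $d\in\mathbb R^p$ and $r\in\mathbb R^n$. Draw $h_1,\dots,h_p$ iid uniformly from $[m]$, independently of everything so far. Let $B\in\{0,1\}^{m\times p}$ have its ones at the positions $(h_j,j)$, and put $\Phi=B\operatorname{diag}(d)$. The *projection step* with diagonal $d$ and response $r$ returns

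$$\mathcal S(d,r)=\Phi'(X\Phi')^{+}r,$$

where $+$ denotes the Moore–Penrose inverse.

The step rescales $d$ by one least-squares factor in each group $\{j:h_j=k\}$, and it does not depend on the scale of $d$. Since $d=\Phi'1_m$, it never fits $r$ worse than $d$ does.

This has a consequence for the HOLP diagonal $d=X'(XX')^{-1}y$. Here $X\Phi'1_m=y$, so $\mathcal S(d,y)=d$ whenever $X\Phi'$ has full column rank. Without screening, the HOLP-weighted projection therefore returns HOLP itself, and iterating it changes nothing. For $\Sigma=I_p$, HOLP lies in the uniformly distributed row space of $X$, so its expected excess error is at least $(1-n/p)\|\beta\|^2$. We start from the conventional projection instead.

### 2.2 Iterated Projection

Let $b_0\in\{-1,1\}^p$ be a vector of random signs, and define

$$b_t=\mathcal S(b_{t-1},y),\qquad t=1,2,\dots \tag{2}$$

To motivate the result, suppose that $\Sigma=I_p$ and that there is no sampling error. By Lemma 4 of Parzer et al. (2023), a step then maps $d_j$ to

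$$d_j\cdot\frac{\sum_{i:h_i=h_j}d_i\beta_i}{\sum_{i:h_i=h_j}d_i^2}.$$

For $\|d\|\approx1$ and small $d_j$, this is about $m\beta_jd_j^2$ if $j$ is the only active variable in its group. So $m\beta_jd_j$ is squared in each step. Starting from $|d_j|=p^{-1/2}$, we expect growth if $m|\beta_j|>\sqrt p$, which means $m>\sqrt{ap}$ for coefficients of size $a^{-1/2}$. The following theorem establishes this scale when all steps share one finite sample.

**Theorem 1.** *Assume model (1) with $\Sigma=I_p$. Let $m\ge\sqrt{ap}$ and $n\ge32(L+1)m$. Then the iteration (2) satisfies*

$$\mathbb E\|b_{L+1}-\beta\|^2\le C\Delta_a+C\big(\|\beta\|^2+\sigma^2\big)\Big(\frac{\sqrt{ap}}{m}+\frac{L^2m}{n}\Big). \tag{3}$$

The proof is given in Appendix A.2.

**Remark 1.**

- Suppose that $\Delta_a=0$, that $\|\beta\|$ and $\sigma$ are bounded, and that $n/(L^2\sqrt{ap})\to\infty$. For $m=\lceil(ap)^{1/4}\sqrt n/L\rceil$, the bound is of order $L(ap)^{1/4}/\sqrt n$ and tends to zero. Only $o(n)$ reduced predictors are formed in total.
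- No lower bound on the non-zero coefficients is needed. The initial signs can be any signs chosen independently of the data, and they may all be wrong.

### 2.3 Iterated Projection with Restarts

With correlated predictors, an active variable may become correlated with the residual only after other variables have been found. Its weight may have shrunk by then. We restore the weights by restarting (2) on the current residual, in the manner of boosting (Bühlmann, 2006).

1. Set $\hat\beta^0=0$.
2. For $k=1,\dots,R$:
   - 2.1. set $r=y-X\hat\beta^{k-1}$ and draw signs $b_0\in\{-1,1\}^p$;
   - 2.2. compute $b_t=\mathcal S(b_{t-1},r)$ for $t=1,\dots,L$;
   - 2.3. set $\hat\beta^k=\mathcal S(\hat\beta^{k-1}+b_L,\,y)$.
3. Output $\hat\beta^R$.

The algorithm consists of projection steps only, and it forms $q=R(L+1)m$ reduced predictors.

**Theorem 2.** *Assume model (1) with any positive definite $\Sigma$. Let $m\ge C_0\kappa^2\sqrt{ap}$ and $n\ge32q$. Then*

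$$\mathbb E\|\hat\beta^R-\beta\|_\Sigma^2\le C\Big[\Delta_a+\frac{\sigma^2q}{n}+\exp\Big(-\frac{R}{C_0\kappa L}\Big)\|\beta\|_\Sigma^2\Big]. \tag{4}$$

The proof is given in Appendix A.3.

**Remark 2.**

- Let $\Delta_a=0$ and $R=\lceil C_0\kappa L\log(e+n\rho_{\rm snr}/m)\rceil$. Then (4) is at most $C\sigma^2q/n$. Up to an absolute constant, this is the error of the oracle projection with the same total number of reduced predictors. The smallest admissible $q$ is of order at most $\kappa^3L^2\log(e+n\rho_{\rm snr})\sqrt{ap}$.
- The algorithm does not use $a$, and (4) holds for every admissible $a$. If the condition number of $\Sigma$ is bounded, the estimator competes with the best approximation of $\beta$ by a constant multiple of $m^2/p$ variables.
- There is no condition on marginal correlations or on the largest eigenvalue of $\Sigma$. For an autoregressive covariance with parameter $\rho\in[0,1)$, we have $\kappa\le(1+\rho)^2/(1-\rho)^2$. For compound symmetry, $\kappa=1+a\rho/(1-\rho)$, whatever the value of $p$.

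### 2.4 Limits of Projection Methods

We compare these procedures with all methods that have the same kind of access to the data.

**Definition 2.** A *$q$-projection method* observes $y$, successively chooses $v_1,\dots,v_q\in\mathbb R^p$, observes $Xv_1,\dots,Xv_q$, and returns an arbitrary estimate $\hat\beta\in\mathbb R^p$. Each choice may depend on all earlier observations and on independent randomness. The method is *oblivious* if $v_1,\dots,v_q$ do not depend on the data.

**Theorem 3.** *Assume model (1) with $\Sigma=I_p$ and normal errors. Let $a\le\min\{q,p/2\}$ and $0<\rho_{\rm snr}\le1$. Consider a $q$-projection method, and suppose that either*

*(i) $nq\rho_{\rm snr}\le c\,ap$, or*

*(ii) the method is oblivious and $nq\rho_{\rm snr}\le\frac12ap\log\lfloor p/a\rfloor$.*

*Then there is a $\beta$ with $a$ non-zero entries and $\|\beta\|^2=\rho_{\rm snr}\sigma^2$ for which $\mathbb E\|\hat\beta-\beta\|^2\ge\|\beta\|^2/8$.*

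The proof is given in Appendix A.4. Part (ii) is a standard application of Fano's inequality, included as a benchmark.

**Remark 3.**

- Take $\rho_{\rm snr}=\min\{1,c\,ap/(nq)\}$ in (i). The worst-case error is then at least $\frac18\min\{n/q,\,c\,ap/q^2\}$ times $\sigma^2q/n$. For $q=o(n)$, oracle accuracy thus requires $q$ to be at least of order $\sqrt{ap}$. For bounded $\kappa$, Theorem 2 attains this up to logarithmic factors.
- If $q\le n$, uniform consistency requires $n/\sqrt{ap}\to\infty$. The sample size in Remark 1 is therefore optimal among such methods up to the factor $(\log\log p)^2$.

**Example 1.** Let $\Sigma=I_p$ and $\|\beta\|=\sigma=1$, with normal errors, $a=\lfloor\sqrt p\rfloor$ active variables and $n=\lceil p^{3/4}(\log p)^{1/4}\rceil$. As $p\to\infty$, the error of the plain iteration (2) tends to zero uniformly in $\beta$, using $o(n)$ reduced predictors. Every oblivious method with $q\le n$ has worst-case error at least $1/8$, however it estimates $\beta$. The HOLP-weighted projection without screening has error at least $1-o(1)$.

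## 3 Summary and Conclusions

A data-driven random projection can learn its own diagonal. Feeding the fitted coefficients back into the projection amplifies the active variables without any explicit selection. With restarts, the accuracy of the oracle projection is reached from about $\sqrt{ap}$ reduced predictors in well-conditioned problems, and this order is necessary.

The optimality statements concern methods that see $X$ only through projections. With access to all columns, the LASSO needs far fewer observations. Our results are theoretical, the constants are not optimized, and the separation in Example 1 is asymptotic. We have not determined whether restarts are necessary for correlated predictors, or how far the logarithmic factors and the powers of $\kappa$ can be reduced. In the upper bounds, normality of the predictors enters only through Lemma 4.

## Appendix A: Lemmas and Proofs of Theorems 1–3

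### A.1 Lemmas

Lemma 4 deals with the reuse of the data. Lemma 5 makes the squaring effect precise, and Lemma 6 iterates it.

Rescaling $X$ and $\beta$ inversely, we may assume $\lambda_p=1$. Then $\|v\|\le\|v\|_\Sigma$ for all $v$, and $\Sigma_{jj}\le\kappa$ for all $j$. Fix a minimizer $\beta^*$ in the definition of $\Delta_a$ and a set $\mathcal A$ of size $a$ containing its support.

Number all projection steps of the algorithm under study by $s=1,\dots,T$, with matrices $\Phi_s$, so that $q=Tm$. Let $\mathcal F_s$ be generated by $X$, $\varepsilon$, all initial signs and the groups drawn in the first $s$ steps. Define

$$K_0=\operatorname{span}\big(\{\beta\}\cup\{e_j:j\in\mathcal A\}\big),\qquad K_s=K_{s-1}+\operatorname{span}(\Phi_s').$$

With $\eta=\sqrt{8q/n}\le1/2$, let $G_s\in\mathcal F_s$ be the event that, for all $v\in K_s$,

$$\big|\|Xv\|_n-\|v\|_\Sigma\big|\le\eta\|v\|_\Sigma\quad\text{and}\quad|\langle Xv,\varepsilon\rangle_n|\le\eta\|v\|_\Sigma\|\varepsilon\|_n. \tag{5}$$

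These events decrease in $s$. On $G_s$ we have

$$\tfrac12\|v\|\le\tfrac12\|v\|_\Sigma\le\|Xv\|_n\le\tfrac32\|v\|_\Sigma,\qquad v\in K_s. \tag{6}$$

**Lemma 4.** *The final output $\hat b$ of either algorithm satisfies*

$$\mathbb E\big[\|\hat b-\beta\|_\Sigma^2\,\mathbf 1_{G_T^c}\big]\le C(\|\beta\|_\Sigma^2+\sigma^2)e^{-q/2}.$$

*Proof.* We use a conditioning argument familiar from query lower bounds (e.g., Braverman et al., 2020). Condition on $\varepsilon$, the signs and all groups. Apply Gram–Schmidt in the inner product $v'\Sigma w$ to a basis of $K_0$, then to the rows of $\Phi_1,\Phi_2,\dots$, and then to $e_1,e_2,\dots$. Skip dependent vectors, and stop at $N=2q$ vectors $o_1,\dots,o_N$. Since $a+1+q\le N<p$, this is possible and their span contains $K_T$.

The response is determined by the action of $X$ on $K_0$, and $\Phi_s$ by its action on $K_{s-1}$. Hence $o_i$ is a function of $Xo_1,\dots,Xo_{i-1}$. By induction, given these vectors, $X\Sigma^{-1/2}$ is still standard Gaussian on the orthogonal complement of $\Sigma^{1/2}o_1,\dots,\Sigma^{1/2}o_{i-1}$. Therefore $H=(Xo_1,\dots,Xo_N)$ has iid $N(0,1)$ entries.

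All singular values of $H$ lie within $2\sqrt N$ of $\sqrt n$, except with probability $2e^{-N/2}$ (Davidson and Szarek, 2001, Theorem II.13). By Gaussian concentration, $\|H'\varepsilon\|\le2\sqrt N\|\varepsilon\|$, except with probability $e^{-N/2}$. Thus $\mathbb P(G_T^c\mid\varepsilon)\le3e^{-q}$.

By Proposition A.3 of Halko et al. (2011), the variable $W=\sqrt n\|H^+\|$ satisfies

$$\mathbb P(W\ge t)\le\Big(\frac{en}{(n-N+1)t}\Big)^{n-N+1}\le(3/t)^{n-N+1},$$

so $\mathbb EW^8\le C$. Since $\hat b\in K_T$ is a least-squares fit to $y$, we have $\|X\hat b\|_n\le\|y\|_n$. It follows that $\|\hat b-\beta\|_\Sigma\le W(2\|X\beta\|_n+\|\varepsilon\|_n)$. Hölder's inequality, applied conditionally on $\varepsilon$, gives the claim. ∎

We say that $\Lambda>0$ *bounds $r$ at step $s$* if, on $G_s$,

$$|\langle Xv,r\rangle_n|\le\Lambda\|Xv\|_n\qquad\text{for all }v\in K_s.$$

On $G_s$, the projection of $r$ onto any subspace of $XK_s$ then has norm at most $\Lambda$. In particular, if step $s$ computes $b=\mathcal S(d,r)$, then $\|b\|\le2\Lambda$ by (6).

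**Lemma 5.** *Let step $s$ compute $b=\mathcal S(d,r)$, where $d$, $r$ and $\Lambda$ are $\mathcal F_{s-1}$-measurable. Suppose that $\Lambda$ bounds $r$ at step $s$ and that $\|d\|\le1$ on $G_s$. Fix $j\in\mathcal A$, and put*

$$g=X'(r-Xb)/n,\qquad u=|d_j|,\qquad u^+=|b_j|/(2\Lambda).$$

*There are an event $\mathcal E$ and a variable $Y\ge0$ with $\mathbb P(\mathcal E\mid\mathcal F_{s-1})=1/m$ and $\mathbb E[Y\mid\mathcal F_{s-1}]\le C\kappa^{3/2}/m$, such that*

$$u^2|g_j|\le\Lambda Y(u+u^+)\qquad\text{on }G_s\setminus\mathcal E. \tag{7}$$

*Proof.* Condition on $\mathcal F_{s-1}$. We may assume $\|d\|\le1$, since otherwise $G_s$ cannot occur. Let $w_k$ be the restriction of $d$ to $\{i\ne j:h_i=k\}$. Because $e_j\in K_0$, we have $K_s=K_{s-1}+\operatorname{span}(w_1,\dots,w_m)$. Hence neither the $w_k$ nor $G_s$ depend on $h_j$.

*An identity for the step.* Work on $G_s$. Let $z_k=Xw_k$, and let $\tilde z_k$ be the residual of $z_k$ after projection onto the span of the other $z_l$. Write the projection of $f\in\mathbb R^n$ onto the span of all the $z_k$ as $\sum_kc_k(f)z_k$, with $c_k(f)=0$ if $w_k=0$. Then $\langle\tilde z_k,f\rangle_n=c_k(f)\|\tilde z_k\|_n^2$. The $w_k$ have disjoint supports, so (6) gives

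$$\sum_k\|w_k\|^2\le1,\qquad\sum_kc_k(r)^2\|w_k\|^2\le4\Lambda^2,\qquad\sum_kc_k(X_{.j})^2\|w_k\|^2\le9\kappa. \tag{8}$$

Let $k=h_j$, and let $\gamma$ be the fitted factor of this group, so that $b_j=\gamma d_j$. The residual $r-Xb$ is orthogonal to $z_k+d_jX_{.j}$ and to every $z_l$ with $l\ne k$. Therefore

$$-d_jg_j=\langle\tilde z_k,r-Xb\rangle_n=\|\tilde z_k\|_n^2\big(c_k(r)-b_jc_k(X_{.j})-\gamma\big).$$

Multiplying by $d_j$ and using $|b_j|\le2\Lambda$, we obtain $u^2|g_j|\le\Lambda Y_{h_j}(u+u^+)$, where

$$Y_k=\|\tilde z_k\|_n^2\big(2+|c_k(r)|/\Lambda+2|c_k(X_{.j})|\big),\qquad k\in[m].$$

*Averaging over the group of $j$.* Order the groups by increasing $\omega_k=\|w_k\|^2$, breaking ties by index. Let $N_k$ be the number of groups preceding $k$, and let $k_0$ be the first group. Put $\mathcal E=\{h_j=k_0\}$ and $Y=Y_{h_j}\mathbf 1_{G_s\setminus\mathcal E}$. By (8) and Cauchy–Schwarz,

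$$\sum_{k\ne k_0}Y_k\le10\sqrt{\kappa\Psi},\qquad\text{where }\Psi=\sum_{k\ne k_0}\frac{\|\tilde z_k\|_n^4}{\omega_k}$$

and $0/0=0$. Since $h_j$ is uniform and independent of these quantities, it remains to prove $\mathbb E[\Psi\mathbf 1_{G_s}]\le C\kappa^2$.

For $k\neq l$, set $Q_{kl}=\|w_k-w_l\|_\Sigma^2/(\omega_k+\omega_l)$. Given the union of the two groups, the entries of $w_k-w_l$ have independent uniform signs. The Khintchine–Kahane inequality and $\Sigma_{ii}\le\kappa$ show that $Q_{kl}^6$ has conditional mean at most $C\kappa^6$. Hence

$$\mathbb E\sum_{k\ne l}\omega_kQ_{kl}^6\le C\kappa^6\,\mathbb E\sum_{k\ne l}(\omega_k+\omega_l)\le C\kappa^6(m-1). \tag{9}$$

If $l$ precedes $k$, then $\|\tilde z_k\|_n^2\le\|z_k-z_l\|_n^2\le\frac92\omega_kQ_{kl}$ on $G_s$. Bounding the minimum over such $l$ by a power mean and then applying Hölder's inequality gives

$$\Psi\le21\sum_{k\ne k_0}\omega_k\Big(\frac1{N_k}\sum_{l\ne k}Q_{kl}^6\Big)^{1/3}\le21\Big(\sum_{k\ne k_0}\frac{\omega_k}{\sqrt{N_k}}\Big)^{2/3}\Big(\sum_{k\ne l}\omega_kQ_{kl}^6\Big)^{1/3}.$$

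The sequences $\omega_k$ and $N_k^{-1/2}$ are oppositely ordered. By Chebyshev's sum inequality, the first sum on the right is at most $2/\sqrt{m-1}$. Now (9) and Jensen's inequality yield $\mathbb E[\Psi\mathbf 1_{G_s}]\le C\kappa^2$. ∎

**Lemma 6.** *Let steps $s+1,\dots,s+L$ compute $b_t=\mathcal S(b_{t-1},r)$ from $b_0\in\{-1,1\}^p$, and let $\Lambda$ bound $r$ at each of them. Assume that $r$, $\Lambda$, $\theta>0$ and $\bar u\in(0,2]$ are $\mathcal F_s$-measurable. Fix $j\in\mathcal A$, put $g_t=X'(r-Xb_t)/n$ and $u_t=|b_{t,j}|/(2\Lambda)$ for $t\ge1$, and define*

$$\mathcal B_j=\big\{u_L<\bar u,\ \text{ and }|g_{t,j}|\ge\theta\text{ for every }t\in[L]\text{ with }u_t<\bar u\big\}.$$

*Then*

$$\mathbb P(\mathcal B_j\cap G_{s+L}\mid\mathcal F_s)\le\frac Lm+\frac{C\kappa^{3/2}\Lambda}{m\theta}\Big(\sqrt p+\frac L{\bar u}\Big).$$

*Proof.* Set $u_0=p^{-1/2}$. By scale invariance, Lemma 5 applies with $d=b_0/\sqrt p$ in the first step and with $d=b_{t-1}/(2\Lambda)$ afterwards. Call the resulting objects $\mathcal E_t$ and $Y_t$. Define

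$$\alpha_t=2^{2^t+t-1}/\sqrt p,\qquad U_t=\min\{\alpha_t,\bar u\}.$$

Then $U_0\le u_0$, and $U_L=\bar u$ because $\alpha_L\ge\sqrt p\ge2$. Also $\alpha_t/\alpha_{t-1}^2=2^{3-t}\sqrt p$.

On $\mathcal B_j\cap G_{s+L}$, there is a first $t\in[L]$ with $u_t<U_t$. For this $t$ we have $u_{t-1}\ge U_{t-1}$ and $|g_{t,j}|\ge\theta$. Unless $\mathcal E_t$ occurs, (7) implies

$$\theta\le\Lambda Y_t\Big(\frac1{U_{t-1}}+\frac{U_t}{U_{t-1}^2}\Big)\le2\Lambda Y_t\frac{U_t}{U_{t-1}^2}\le2\Lambda Y_t\Big(2^{3-t}\sqrt p+\frac1{\bar u}\Big).$$

The claim follows from Markov's inequality and a union bound over $t$. ∎

### A.2 Proof of Theorem 1

Here $\kappa=1$, $T=L+1$ and $r=y$. The variable $\Lambda=\|\beta\|+\|X\beta\|_n+\|\varepsilon\|_n$ bounds $y$ at every step, and $\mathbb E\Lambda^2\le C(\|\beta\|^2+\sigma^2)$. If $\Lambda=0$ there is no error, so assume $\Lambda>0$.

Work on $G_T$, and define $g_t$ and $u_t$ as in Lemma 6 for $t\in[T]$. By (5), $|\langle Xv,Xw\rangle_n-v'w|\le3\eta\|v\|\|w\|$ on $K_T$. Since $\|\beta-b_t\|\le3\Lambda$, it follows that

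$$|g_t'v-(\beta-b_t)'v|\le10\eta\Lambda\|v\|,\qquad v\in K_T. \tag{10}$$

In particular, $\chi_t=(g_t-\beta+b_t)_{\mathcal A}$ has norm at most $10\eta\Lambda$.

For $j\in\mathcal A$ with $\beta_j\ne0$, set $\theta_j=|\beta_j|/4$ and $\bar u_j=\theta_j/\Lambda$. Let $\mathcal B_j$ be the corresponding event of Lemma 6, and let $\mathcal E^j$ and $Y^j$ come from Lemma 5 for step $T$. Call $j$ *lost* if at least one of the following holds, and *found* otherwise:

1. $|\chi_{t,j}|>\theta_j$ for some $t\in[T]$;
2. $\mathcal B_j$ occurs;
3. $\mathcal E^j$ occurs or $\Lambda^2Y^j>\theta_j^2$.

*Lost variables.* The sum of $\beta_j^2$ over the indices in case 1 is at most $16\sum_t\|\chi_t\|^2\le CT\eta^2\Lambda^2$. We use Lemma 6 for case 2, and Lemma 5 with Markov's inequality for case 3. As $\sum_{j\in\mathcal A}|\beta_j|\le\sqrt a\,\Lambda$, this gives

$$\mathbb E\Big[\mathbf 1_{G_T}\sum_{j\text{ lost}}\beta_j^2\,\Big|\,\mathcal F_0\Big]\le C\Lambda^2\Big(T\eta^2+\frac{\sqrt{ap}}m+\frac{La}m\Big). \tag{11}$$

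*Found variables.* Let $j$ be found. Whenever $u_t<\bar u_j$, we have $|b_{t,j}|<2\theta_j$, and hence $|g_{t,j}|\ge4\theta_j-2\theta_j-\theta_j=\theta_j$. Since $\mathcal B_j$ does not occur, we must have $u_L\ge\bar u_j$. Moreover, $|b_{T,j}|\le5\theta_j+|g_{T,j}|$. So (7) yields

$$|g_{T,j}|\le\Lambda^2Y^j\Big(\frac1{\theta_j}+\frac{5\theta_j+|g_{T,j}|}{2\theta_j^2}\Big)\le\frac{7\Lambda^2Y^j}{2\theta_j}+\frac{|g_{T,j}|}2,$$

and therefore $|\beta_jg_{T,j}|\le28\Lambda^2Y^j$.

*Combining the two.* Let $\beta^\circ\in K_0$ be $\beta$ with the found entries set to zero. Then $\|\beta^\circ\|^2\le\Delta_a+\sum_{j\text{ lost}}\beta_j^2$. Write $x=\|\beta-b_T\|$. The normal equations give $g_T'b_T=0$. Applying (10) to $\beta-b_T$ and to $\beta^\circ$, we get

$$x^2\le g_T'\beta+10\eta\Lambda x\le28\Lambda^2\sum_jY^j+\|\beta^\circ\|(x+10\eta\Lambda)+10\eta\Lambda x.$$

Thus $x^2\le C(\Lambda^2\sum_jY^j+\|\beta^\circ\|^2+\eta^2\Lambda^2)$ on $G_T$.

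We take expectations using (11) and $\mathbb E[Y^j\mid\mathcal F_0]\le C/m$. Here $T\eta^2=8T^2m/n$, and $La\le\sqrt{ap}$ because $p>n\ge L\sqrt{ap}$. Lemma 4 covers $G_T^c$, since $e^{-q/2}\le1/q\le1/m$. This proves (3). ∎

### A.3 Proof of Theorem 2

Put $\varepsilon^*=y-X\beta^*$ and $\nu=\|X(\beta-\beta^*)\|_n+2\eta\|\varepsilon\|_n$. Then

$$\mathbb E\nu^2\le2\Delta_a+64\sigma^2q/n.$$

On $G_s$, we have $|\langle Xv,\varepsilon^*\rangle_n|\le\nu\|Xv\|_n$ for $v\in K_s$. Define

$$\ell(b)=\|X(b-\beta^*)\|_n,\qquad F(b)=\|y-Xb\|_n^2-\|\varepsilon^*\|_n^2+4\nu^2.$$

For $b\in K_s$, we have $F(b)\ge\ell(b)^2-2\nu\ell(b)+4\nu^2\ge\ell(b)^2/2+2\nu^2$ on $G_s$. Consequently, for $b,v\in K_s$,

$$\ell(b)+\nu\le2\sqrt{F(b)},\qquad|\langle Xv,y-Xb\rangle_n|\le2\sqrt{F(b)}\,\|Xv\|_n. \tag{12}$$

Consider cycle $k$, which consists of steps $s+1,\dots,s+L+1$. Write $F=F(\hat\beta^{k-1})$, $d=\hat\beta^{k-1}+b_L$ and $G^+=G_{s+L+1}$. Steps 2.2 and 2.3 lower the training error by

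$$\Gamma_1=F-F(d)=\|Xb_L\|_n^2\ge0\qquad\text{and}\qquad\Gamma_2=F(d)-F(\hat\beta^k)\ge0.$$

The plan is to bound $F$ in terms of $\Gamma_1+\Gamma_2$. We condition on $\mathcal F_s$, and assume that $G_s$ occurs and $F>0$. By (12), $\Lambda=2\sqrt F$ bounds $r=y-X\hat\beta^{k-1}$ at all steps of the cycle.

*Step 2.2.* Let $g=X'r/n$. By (6) and (12), $\|g_{\mathcal A}\|\le3\sqrt{\kappa F}$. The quantity $\|Xb_t\|_n^2=\|r\|_n^2-\|r-Xb_t\|_n^2$ is non-decreasing in $t\in[L]$. So, on $G^+$,

$$\|(g_t-g)_{\mathcal A}\|^2\le\tfrac94\kappa\|Xb_t\|_n^2\le\tfrac94\kappa\Gamma_1. \tag{13}$$

For $j\in\mathcal A$ with $g_j\ne0$, apply Lemma 6 with $\theta=|g_j|/2$ and $\bar u=2$. On $G^+$, all $u_t$ are at most 1. So unless $\mathcal B_j$ occurs, some $t$ has $|g_{t,j}|<|g_j|/2$, and then $g_j^2\le4\sum_t(g_{t,j}-g_j)^2$.

Let $J=\sum_{j\in\mathcal A}g_j^2\mathbf 1_{\mathcal B_j\cap G^+}$. Using (13) twice, we obtain on $G^+$

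$$\|g_{\mathcal A}\|^2\le9\kappa L\Gamma_1+J,\qquad\|(g_L)_{\mathcal A}\|^2\le23\kappa L\Gamma_1+2J. \tag{14}$$

Since $L\le\sqrt p$, Lemma 6 gives

$$\mathbb E[J\mid\mathcal F_s]\le\frac Lm\|g_{\mathcal A}\|^2+\frac{C\kappa^{3/2}\Lambda\sqrt{ap}}m\|g_{\mathcal A}\|\le C\kappa^2\frac{\sqrt{ap}}mF. \tag{15}$$

*Step 2.3.* Let $\Phi$ be the matrix of this step and $P$ the orthogonal projection onto the columns of $X\Phi'$. Put $r^+=y-Xd$. Since $Xd$ lies in the range of $P$, we have $\Gamma_2=\|Pr^+\|_n^2$ and $(I_n-P)r^+=y-X\hat\beta^k$.

Let $w=d-\beta^*=w_{\mathcal A}+d_{\bar{\mathcal A}}$. Then $\|d_{\bar{\mathcal A}}\|_\Sigma\le\|w\|_\Sigma+\sqrt\kappa\|w\|\le2\sqrt\kappa\|w\|_\Sigma$. Split $d_{\bar{\mathcal A}}=d^{(0)}+d^{(1)}$, where $d^{(1)}$ contains the entries that share a group with a member of $\mathcal A$. Then $d^{(0)}\in\operatorname{span}(\Phi')$, and hence $d^{(1)}\in K_{s+L+1}$.

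Given $\mathcal F_{s+L}$ and the groups of $\mathcal A$, the other indices enter $d^{(1)}$ independently with a common probability $\pi\le a/m$. The conditional mean of $\|d^{(1)}\|_\Sigma^2$ is thus at most $\pi^2\|d_{\bar{\mathcal A}}\|_\Sigma^2+\pi\kappa\|d_{\bar{\mathcal A}}\|^2$. For $\zeta=\|d^{(1)}\|_\Sigma/\|w\|_\Sigma$, with $0/0=0$, this shows

$$\mathbb E[\zeta^2\mid\mathcal F_s]\le5\kappa a/m. \tag{16}$$

On $G^+$, we use (6), (12), $F(\hat\beta^k)\le F$ and $\|w\|\le\|w\|_\Sigma\le2\ell(d)$ to obtain

$$\begin{aligned}|\langle r^+,Xw\rangle_n|&=\big|g_L'w_{\mathcal A}+\langle Pr^+,Xd_{\bar{\mathcal A}}\rangle_n+\langle y-X\hat\beta^k,Xd^{(1)}\rangle_n\big|\\&\le\ell(d)\,S,\qquad\text{where }S=2\|(g_L)_{\mathcal A}\|+6\sqrt{\kappa\Gamma_2}+6\zeta\sqrt F.\end{aligned}$$

Since $\varepsilon^*=r^++Xw$, it follows that

$$F(d)-4\nu^2=-2\langle r^+,Xw\rangle_n-\ell(d)^2\le S^2\le12\|(g_L)_{\mathcal A}\|^2+108\kappa\Gamma_2+108\zeta^2F. \tag{17}$$

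*Contraction.* Combining (14) and (17) with $F=F(d)+\Gamma_1$ gives, on $G^+$,

$$F-4\nu^2\le C_1\kappa L(\Gamma_1+\Gamma_2)+Z,\qquad Z=24J+108\zeta^2F,$$

with $C_1\ge1$. By (15) and (16), $\mathbb E[Z\mid\mathcal F_s]\le F/2$ if $C_0$ is large enough. Put $\delta=1/(C_1\kappa L)$. Then, on $G^+$,

$$F(\hat\beta^k)=F-\Gamma_1-\Gamma_2\le(1-\delta)F+4\delta\nu^2+\delta Z.$$

The right side is non-negative on $G_s$, so

$$\mathbb E\big[F(\hat\beta^k)\mathbf 1_{G^+}\big]\le(1-\delta/2)\,\mathbb E\big[F(\hat\beta^{k-1})\mathbf 1_{G_s}\big]+4\delta\,\mathbb E\nu^2.$$

The case $F=0$ is covered as well, because $F(\hat\beta^k)\le F$.

On $G_0$, we have $F(0)\le\ell(0)^2+2\nu\ell(0)+4\nu^2$ and $\ell(0)\le\|X\beta\|_n+\nu$. Iterating over the $R$ cycles therefore yields

$$\mathbb E\big[F(\hat\beta^R)\mathbf 1_{G_T}\big]\le Ce^{-\delta R/2}\|\beta\|_\Sigma^2+C\,\mathbb E\nu^2.$$

On $G_T$, (6) and (12) give $\|\hat\beta^R-\beta\|_\Sigma\le2(\ell(\hat\beta^R)+\nu)\le4F(\hat\beta^R)^{1/2}$.

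On $G_T^c$ we apply Lemma 4. Here $e^{-q/2}\le e^{-\delta R/2}$, and $e^{-q/2}\le1/q\le q/n$ because $q^2\ge p>n$. Taking $C_0\ge2C_1$ proves (4). ∎

### A.4 Proof of Theorem 3

Let $N=\lfloor p/a\rfloor\ge2$, so that $aN\ge p/2$. Let $\mu>0$ satisfy $\mu^2=\rho_{\rm snr}\sigma^2/a\le\sigma^2$. Take $a$ disjoint blocks of $N$ indices. Independently in each block, choose one index uniformly and give it the coefficient $\pm\mu$ with a uniform sign. All other coefficients are zero. It suffices to show that the average error under this prior is at least $a\mu^2/8$, and for this we may assume that the method is deterministic.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(v_1,\dots,v_q)$.

*Part (i).* For a block $I$, let $t_I=\sum_{j\in I}\Pi_{jj}$. Since $\sum_It_I\le q$, at most $a/8$ blocks have $t_I>8q/a$.

Fix $I$, and condition on the part $\beta^-$ of $\beta$ outside $I$. Add $X\beta^-$ to the initial observations, and let $\Pi_k$ project onto $\operatorname{span}(\beta^-,v_1,\dots,v_k)$. Then $\sum_{j\in I}(\Pi_q)_{jj}\le t_I+1$, and $(\Pi_0)_{jj}=0$ for $j\in I$.

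For $j\in I$ and $\xi=\pm1$, let $\mathbb P_{j,\xi}$ be the law under $\beta=\beta^-+\xi\mu e_j$. Let $\mathbb Q$ be the law under which $y^\circ=y-X\beta^-$ is $N(0,(\sigma^2+\mu^2)I_n)$ and independent of $X$. The initial observations $(X\beta^-,y)$ have the same distribution under all these laws.

Put $\bar t=9q/a$ and $\pi=8\bar t/N\le144q/p$. Let $k_j$ be the largest $k\le q$ with $(\Pi_k)_{jj}\le\pi$. The matrix $\Pi_k$ is known before $Xv_k$ is observed, and so is the event $\{k\le k_j\}$. We first compare $\mathbb Q$ and $\mathbb P_{j,\xi}$ on the observations up to $k_j$.

Write $\Pi_k-\Pi_{k-1}=o_ko_k'$, and skip the steps with $o_k=0$. Given the past, observing $Xv_k$ is equivalent to observing $Xo_k$. Define

$$r_k=y^\circ-\xi\mu X\Pi_{k-1}e_j,\qquad\sigma_k^2=\sigma^2+\mu^2\big(1-(\Pi_{k-1})_{jj}\big),\qquad\tau_k=\frac{\mu^2o_{kj}^2}{\sigma_k^2}\le\frac12.$$

The conditional law of $Xo_k$ is $N(0,I_n)$ under $\mathbb Q$. By Gaussian conditioning, it is $N\big(\xi\mu o_{kj}r_k/\sigma_k^2,\,(1-\tau_k)I_n\big)$ under $\mathbb P_{j,\xi}$. The Kullback–Leibler divergence of the first law from the second is

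$$\frac n2\Big[\frac{\tau_k}{1-\tau_k}+\log(1-\tau_k)\Big]+\frac{\tau_k\|r_k\|^2}{2\sigma_k^2(1-\tau_k)}\le\frac{\mu^2o_{kj}^2}{\sigma^2}\Big(n+\frac{\|r_k\|^2}{\sigma^2}\Big).$$

Under $\mathbb Q$, the vector $r_k$ is the conditional mean, given the past, of $r_*=y^\circ-\xi\mu X_{.j}$. Also $\mathbb E_{\mathbb Q}\|r_*\|^2\le3n\sigma^2$. The weights $o_{kj}^2\mathbf 1\{k\le k_j\}$ are determined by the past and sum to at most $\pi$. By the chain rule and Jensen's inequality, the divergence for the observations up to $k_j$ is therefore at most

$$\frac{4n\pi\mu^2}{\sigma^2}\le\frac{576\,nq\rho_{\rm snr}}{ap}\le\frac1{32}$$

for small enough $c$. By Pinsker's inequality, the total variation distance is at most $1/8$.

Consider the following events, which depend only on the observations up to $k_j$:

$$\mathcal H_j=\Big\{k_j<q,\ \sum_{i\in I}(\Pi_{k_j+1})_{ii}\le\bar t\Big\},\qquad\mathcal C_{j,\xi}=\{k_j=q,\ \xi\hat\beta_j>0\}.$$

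Let $k^*$ be the last $k$ with $\sum_{i\in I}(\Pi_k)_{ii}\le\bar t$. On $\mathcal H_j$ we have $(\Pi_{k^*})_{jj}>\pi$, so at most $\bar t/\pi=N/8$ of the events $\mathcal H_j$ occur together. The events $\mathcal C_{j,1}$ and $\mathcal C_{j,-1}$ are disjoint. Averaged over $(j,\xi)$, the probability of $\mathcal H_j\cup\mathcal C_{j,\xi}$ is thus at most $5/8$ under $\mathbb Q$, and at most $3/4$ under $\mathbb P_{j,\xi}$.

If $\xi\hat\beta_j>0$ and $t_I\le8q/a$, then $\mathcal H_j\cup\mathcal C_{j,\xi}$ occurs, because $t_I+1\le\bar t$. Now average over $\beta^-$ and over the blocks. An active coefficient is estimated with the correct sign with probability at most $3/4+1/8$. Otherwise it contributes at least $\mu^2$ to the error, so the average error is at least $a\mu^2/8$.

*Part (ii).* Now $\Pi$ is fixed. Compare the law of $(X\Pi,y)$ with the law that has the same marginals and makes the two components independent. The latter is the same for all $\beta$ in the support of the prior. The divergence equals

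$$\frac n2\log\Big(1+\frac{\|\Pi\beta\|^2}{\sigma^2+\|\beta-\Pi\beta\|^2}\Big)\le\frac{n\|\Pi\beta\|^2}{2\sigma^2}.$$

Since $\mathbb E\|\Pi\beta\|^2\le q\mu^2/N$, the mutual information between $\beta$ and the observations is at most $nq\rho_{\rm snr}/p\le\frac a2\log N$. The blocks are independent, so their individual mutual informations sum to at most this amount.

Each block takes $2N$ equally likely values, at mutual distance at least $\sqrt2\mu$. Round the estimate in each block to the nearest of these values. By Fano's inequality, the average probability of a wrong value is at least

$$1-\frac{\frac12\log N+\log2}{\log(2N)}\ge\frac14.$$

A wrong value implies a squared error of at least $\mu^2/2$ in that block, which again gives $a\mu^2/8$. ∎
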